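# DIMENSION-FREE LOCALIZATION OF A MULTIVARIATE BREAKPOINT WITH A SLIDING WINDOW

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sliding window estimator of a breakpoint maximizes the norm of the difference between a left and a right empirical mean. The norm selects a direction from the very observations that date the change, and we ask what this selection costs. For independent and identically distributed noise, we show that in every norm and every dimension the error has the same order as for a scalar series, once the jump exceeds a fixed multiple of the noise level of the windows. For small jumps, the studentized error also has the scalar limit law, so that confidence intervals need neither refitting nor sample splitting. These conclusions fail if only the covariance matrix of the noise is constant. For the infinity norm on $\mathbb R^n$, a jump $\delta$, and noise whose norm has $p$-th moment at most $\sigma^p$, the error is then at most of order $(\sigma/\delta)^2+(\sigma/\delta)^{p/(p-1)}\ln n$. The second term is attained by noise that merely changes sign at the breakpoint.

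**AMS subject classifications:** 62G05, 62G20, 62M10.

**Key words and phrases.** Breakpoint localization, moving sums, high-dimensional data, exchangeability.

## 1. Introduction

A breakpoint in a multivariate time series is commonly dated by maximizing over time the norm of a vector of contrasts. With the infinity norm, this is a joint maximization over times and components. The selected component is one in which the noise happens to favor a jump, and the estimated date could be expected to suffer from it.

Guigues (2012) studies this estimator for two sliding windows of length $h$ and $N$ observations in $\mathbb R^n$. His noise vectors are independent, and their infinity norms have $p$-th moment at most $\sigma^p$. They have a common covariance matrix, but need not have a common distribution. His Theorem 4.1 locates a jump of size $\delta$ to within $h$. His Theorem 4.2 locates it exactly when $\delta$ exceeds a multiple of $\sigma\sqrt{h\ln(nh)}$. This requirement grows with $h$, although his simulations favor long windows. It leads to the following question. *Once the jump stands out from the noise of the windows, does the dimension still affect the estimated date, and does it matter whether the noise keeps its distribution or only its covariance matrix?*

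In dimension one, with i.i.d. noise of variance $s^2$, the error is of order $s^2/\delta^2$ and its limit law is known (Eichinger and Kirch 2018). For the infinity norm in growing dimension, the bounds we know of lose logarithmic factors. This is the case for cumulative sums in Yu and Chen (2021). It is also the case for moving sums in Chen, Wang, and Wu (2022), the closest work to ours, which allows serial dependence and several breakpoints and obtains the optimal rate and a limit law for a second-stage estimator. Kaul, Fotopoulos, Jandhyala, and Safikhani (2021) and Liu and Liu (2026) also use a second stage, while Wang and Samworth (2018) analyze a projection chosen by sample splitting. Bücher and Decker (2026) localize changes in many components simultaneously, at a logarithmic cost in their number. In function spaces, Aue, Rice, and Sönmez (2018) derive limit laws for a Hilbert norm, and Dette, Kokot, and Aue (2020) give a rate for the supremum norm and a fixed jump.

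We answer the question in three steps.

First, for i.i.d. noise and an arbitrary norm, we bound the tail of the error with absolute constants (Theorem 3.1). The logarithmic factors disappear without any change to the estimator. The same holds for cumulative sums (Theorem 3.3).

Second, we show that the error has the limit law it would have if the selected direction had been fixed in advance (Theorem 3.2). We assume no smoothness of the norm, no sparsity of the jump, no gap between its largest components, and nothing about the dependence between components.

Finally, in a setting that contains the one of Guigues (2012), we show that the same type of tail bound holds beyond a threshold of order $(\sigma/\delta)^{p/(p-1)}\ln n$ (Theorem 4.1). This threshold cannot be lowered uniformly in $h$ (Theorem 4.2).

Section 2 describes the model. Sections 3 and 4 treat identically and non-identically distributed noise. All proofs are in the Appendix. We use the following notation:

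- For a norm $\|\cdot\|$ on $\mathbb R^n$, $\mathcal B$ is the set of linear forms $g$ with $g(x)\le\|x\|$ for all $x$. A form $g\in\mathcal B$ *norms* $y$ if $g(y)=\|y\|$.
- For a real random variable $X$, $|X|_p=(\mathbb E|X|^p)^{1/p}$. We write $x_+=\max(x,0)$.
- The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

## 2. Model and estimator

We observe
$$r_t=\rho_t+\zeta_t\in\mathbb R^n,\qquad t=1,\dots,N,$$
where the $\zeta_t$ are independent and centered, $\rho_t=\mu_1$ for $t<\tau$, and $\rho_t=\mu_2$ for $t\ge\tau$. Let $\Delta=\mu_2-\mu_1$ and $\delta=\|\Delta\|>0$. Fix $h\ge2$ with $2h\le\tau\le N-2h+2$, put $m=h-1$, and define
$$D_t=\sum_{j=1}^{m}(r_{t+j}-r_{t-j}),\qquad \hat T\in\operatorname*{Argmax}_{h\le t\le N-h+1}\|D_t\|. \tag{1}$$
The vector $D_t/h$ is the difference between the means over the windows of length $h$ that start and end at $t$. For the infinity norm, $\hat T$ is thus estimator (25) of Guigues (2012). Since $\|\mathbb ED_t\|$ is maximal at both $\tau-1$ and $\tau$, we set
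$$\operatorname{err}=\operatorname{dist}(\hat T,\{\tau-1,\tau\}).$$

We work under one of two assumptions.

**(H1)** The norm is arbitrary, and the $\zeta_t$ are identically distributed with finite second moments.

**(H2)** The norm is $\|\cdot\|_\infty$, and $\mathbb E\|\zeta_t\|_\infty^p\le\sigma^p$ for some $p\ge2$. The covariance matrix of $\zeta_t$ is $\mathcal Q_1$ for $t<\tau$ and $\mathcal Q_2$ for $t\ge\tau$.

The noise level of the windows is
$$\mathcal N=\frac1h\max_J\Big\|\sum_{t\in J}\zeta_t\Big\|,$$
where $J$ runs over the intervals of $\{1,\dots,N\}$ with at most $h$ elements. Under (H1), we also set $s(g)=|g(\zeta_1)|_2$ and
$$s=\max_{g\in\mathcal B}s(g),\qquad \bar s_p^{\,p}=\mathbb E\max_{g\in\mathcal B}\frac1h\sum_{t=1}^h|g(\zeta_t)|^p,\qquad V=\mathbb E\Big\|\frac1h\sum_{t=1}^h\zeta_t\Big\|.$$
The last quantity is the $V_I^\rho$ of Guigues (2012) for $|I|=h$. Note that $\bar s_p^{\,p}\le\mathbb E\|\zeta_1\|^p$. For the infinity norm, $s^2$ is the largest variance of a component.

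Our bounds hold on an event of the form $\{\mathcal N\le c\delta\}$, whose probability is easy to control. Cut $\{1,\dots,N\}$ into blocks of length $h$. Each sum over $J$ is a signed combination of at most three initial sums of blocks, so Doob's inequality gives
$$\mathbb P(\mathcal N>x)\le\frac{6NV}{hx}\ \text{ under (H1)},\qquad \mathbb P(\mathcal N>x)\le\frac{CN\sigma^2\ln(2n)}{h^2x^2}\ \text{ under (H2)}. \tag{2}$$
The second bound uses $\mathbb E\|\sum_{t\in J}\zeta_t\|_\infty^2\le C|J|\sigma^2\ln(2n)$ (Guigues 2012, Lemma 6.3). For the infinity norm and $b$-sub-Gaussian components, meaning $\mathbb Ee^{u\zeta_t(i)}\le e^{u^2b^2/2}$ for all $u$, the same argument gives
$$\mathbb P(\mathcal N>x)\le\frac{4nN}{h}\exp\Big(-\frac{hx^2}{18b^2}\Big). \tag{3}$$

## 3. Identically distributed noise

### 3.1. Accuracy of the estimator

**Theorem 3.1.** *Let (H1) hold. For every integer $K\ge1$ and every $p\ge2$,*
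$$\mathbb P\Big(\operatorname{err}\ge K,\ \mathcal N\le\frac\delta{32}\Big)\le\Big(\frac{Cp\,\bar s_p^{\,2}}{K\delta^2}\Big)^{p/2}, \tag{4}$$
$$\mathbb P\Big(\operatorname{err}\ge K,\ \mathcal N\le\frac\delta{32}\Big)\le C\Big(\frac{s^2}{K\delta^2}+\frac V\delta\Big). \tag{5}$$

If $\mathbb E\|\zeta_1\|^p\le\sigma^p$, taking $K=1$ in (4) shows that exact localization fails with probability at most $(C\sqrt p\,\sigma/\delta)^p+\mathbb P(\mathcal N>\delta/32)$. The first term involves neither $h$ nor $n$.

For the infinity norm and $b$-sub-Gaussian components, Jensen's inequality and the bound $\mathbb Ee^{\zeta_t(i)^2/(4b^2)}\le\sqrt2$ give $\bar s_2^{\,2}\le Cb^2(1+h^{-1}\ln n)$. By (3) and (4), as $N\to\infty$,
$$\operatorname{err}=O_{\mathbb P}(b^2/\delta^2)\qquad\text{whenever } h\ge\ln n\ \text{ and }\ \delta\ge Cb\sqrt{\ln(nN)/h}.$$

No estimator improves on the order $s^2/\delta^2$ uniformly under (H1). Indeed, if $\zeta_t=s\varepsilon_t\Delta/\delta$ with standard Gaussian $\varepsilon_t$, the Kullback divergence between two models whose breakpoints are $K$ apart is $K\delta^2/(2s^2)$. For particular noise distributions, methods that pool components can of course do better.

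### 3.2. Limit distribution

Consider a sequence of models in which everything, including $n$ and the norm, may vary. Let $\hat g\in\mathcal B$ norm $D_{\hat T}$, and put $\hat s=s(\hat g)$, the function $s(\cdot)$ evaluated at $\hat g$. For the infinity norm, we take for $\hat g$ a signed coordinate, so that $\hat s^2$ is the variance of the selected component.

**Theorem 3.2.** *Let (H1) hold, and assume that*

*(i) $\delta/s\to0$, $V/\delta\to0$, and $\mathcal N/\delta\to0$ in probability;*

*(ii) for every $\epsilon>0$, $\ s^{-2}\sup_{g\in\mathcal B}\mathbb E\big[g(\zeta_1)^2\,1(|g(\zeta_1)|>\epsilon s^2/\delta)\big]\to0$;*

*(iii) $s/\hat s=O_{\mathbb P}(1)$.*

*Then, with $W$ a two-sided standard Brownian motion,*
$$\frac{\delta^2}{\hat s^2}(\hat T-\tau)\ \Longrightarrow\ \operatorname*{argmax}_{u\in\mathbb R}\Big(W(u)-\frac{|u|}{\sqrt6}\Big). \tag{6}$$

The limit is the one found by Eichinger and Kirch (2018) for $n=1$. If $N/h$ is bounded, the last condition in (i) follows from the second by (2). We may replace $\delta$ by $\|D_{\hat T}\|/m$, which differs from it by at most $4\mathcal N$.

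For the infinity norm, suppose that the components are $b$-sub-Gaussian with $b$ bounded and that their variances are bounded away from zero. All the conditions then hold as soon as
$$\sqrt{\ln(nN/h)/h}\ \ll\ \delta\ \ll\ 1.$$
The empirical variances of the first $h$ observations are uniformly consistent in this case. Hence (6) yields asymptotically exact confidence intervals centered at $\hat T$. The number $\ln n$ may be much larger than the number $\delta^{-2}$ of observations that decide the date.

### 3.3. Cumulative sums

Let $\bar r$ be the mean of all observations, and let $\tilde T$ maximize $\|\sum_{t\le j}(r_t-\bar r)\|$ over $1\le j<N$.

**Theorem 3.3.** *Let (H1) hold, and let $\vartheta N\le\tau-1\le(1-\vartheta)N$ with $0<\vartheta\le1/2$. Define $\mathcal N$ and $\bar s_p$ with $N$ in place of $h$. For every integer $K\ge1$ and every $p\ge2$,*
$$\mathbb P\Big(|\tilde T-(\tau-1)|\ge K,\ \mathcal N\le\frac{\vartheta^2\delta}{16}\Big)\le\frac1\vartheta\Big(\frac{Cp\,\bar s_p^{\,2}}{\vartheta^2K\delta^2}\Big)^{p/2}.$$

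For the infinity norm, $\tilde T$ is the unweighted estimator of Yu and Chen (2021). When $\bar s_2$ is bounded and $\vartheta$ is fixed, the theorem removes the logarithmic factors from their rate.

## 4. Noise with a varying distribution

### 4.1. Breakpoint in the mean

Under (H2), set
$$K_0=\Big(\frac\sigma\delta\Big)^{\frac p{p-1}}\ln(2n),\qquad c_1=2^{-14}.$$

**Theorem 4.1.** *Let (H2) hold. For every integer $K\ge CK_0$,*
$$\mathbb P(\operatorname{err}\ge K,\ \mathcal N\le c_1\delta)\le\Big(\frac{Cp\,\sigma^2}{K\delta^2}\Big)^{p/2}.$$

The error is thus at most of order $(\sigma/\delta)^2+K_0$. Bounding the increments of $D_t$ in norm would give $(\sigma/\delta)^2\ln n$. For $p>2$ and small enough jumps, the dimension again disappears. Taking $K=1$ replaces the requirement $\delta\ge C\sigma\sqrt{h\ln(nh)}$ for exact localization by $\delta\ge C\sigma(\ln 2n)^{1-1/p}$, which is free of $h$.

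The next theorem shows that the term $K_0$ is needed.

**Theorem 4.2.** *Let $p\ge2$, $n\ge2$, $0<\delta\le\sigma/16$, $h\ge CK_0$, $N=4h$, and $\tau=2h$. There are a random vector $\zeta$ and a model satisfying (H2), in which $\zeta_t$ is distributed as $\zeta$ for $t<\tau$ and as $-\zeta$ for $t\ge\tau$, such that*
$$\mathbb P\Big(\operatorname{err}\ge\frac{cK_0}{\ln(h/K_0)},\ \mathcal N\le c_1\delta\Big)\ge1-\frac{C\ln(h/K_0)}{\ln n}.$$

In this model $\mathcal Q_1=\mathcal Q_2$, as in Theorems 4.1 and 4.2 of Guigues (2012). Fix $\sigma/\delta$, take $h$ to be a large constant multiple of $K_0$, and let $n\to\infty$. The error is then of exact order $\ln n$. Without the change of sign, Theorem 3.1 would keep it bounded in probability.

### 4.2. Breakpoint in the covariance matrix

Suppose that the mean is known to be zero, that the observations are i.i.d. on each side of $\tau$, and that $\mathbb E\|r_t\|_\infty^p\le\sigma^p$ with $p\ge4$. Apply (1) to the matrices $r_tr_t^\top$, and let $\delta=\|\mathcal Q_2-\mathcal Q_1\|_\infty$, the norm being taken entrywise. These matrices satisfy (H2) with $(n,p,\sigma)$ replaced by $(n^2,p/2,2\sigma^2)$. On the corresponding event $\{\mathcal N\le c_1\delta\}$, Theorem 4.1 bounds the order of the error by
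$$(\sigma^2/\delta)^2+(\sigma^2/\delta)^{p/(p-2)}\ln(2n).$$

## 5. Conclusion

For i.i.d. noise, the dimension determines how large a jump must be to stand out, but it does not affect the order of the dating error or its studentized limit law. If only the covariance matrix is constant, a term proportional to $\ln n$ can appear.

Our arguments use independence over time. Theorems 4.1 and 4.2 agree on the size of the additional term when $h$ is of order $K_0$, and differ by a factor $\ln(h/K_0)$ for longer windows. For covariance breakpoints we have proved only an upper bound, with a known mean.

## References

[1] A. Aue, G. Rice, and O. Sönmez. Detecting and dating structural breaks in functional data without dimension reduction. *Journal of the Royal Statistical Society B*, 80:509–529, 2018.

[2] A. Bücher and C. Decker. Simultaneous change-point inference for high-dimensional functional time series. arXiv:2609.05077, 2026.

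[3] S. Chatterjee. An error bound in the Sudakov–Fernique inequality. arXiv:math/0510424, 2005.

[4] L. Chen, W. Wang, and W. B. Wu. Inference of breakpoints in high-dimensional time series. *Journal of the American Statistical Association*, 117:1951–1963, 2022.

[5] V. Chernozhukov, D. Chetverikov, and K. Kato. Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Annals of Statistics*, 41:2786–2819, 2013.

[6] V. Chernozhukov, D. Chetverikov, K. Kato, and Y. Koike. Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474, 2026.

[7] H. Dette, K. Kokot, and A. Aue. Functional data analysis in the Banach space of continuous functions. *Annals of Statistics*, 48:1168–1192, 2020.

[8] B. Eichinger and C. Kirch. A MOSUM procedure for the estimation of multiple random change points. *Bernoulli*, 24:526–564, 2018.

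[9] D. Freedman. On tail probabilities for martingales. *Annals of Probability*, 3:100–118, 1975.

[10] V. Guigues. Nonparametric multivariate breakpoint detection for the means, variances, and covariances of a discrete time stochastic process. *Journal of Nonparametric Statistics*, 24:857–882, 2012.

[11] A. Kaul, S. B. Fotopoulos, V. K. Jandhyala, and A. Safikhani. Inference on the change point under a high dimensional sparse mean shift. *Electronic Journal of Statistics*, 15:71–134, 2021.

[12] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[13] B. Liu and Y. Liu. A general U-statistic framework for high-dimensional multiple change-point analysis. arXiv:2607.11256, 2026.

[14] T. Lyons and W. Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque*, 157–158:249–271, 1988.

[15] A. Naor, Y. Peres, O. Schramm, and S. Sheffield. Markov chains in smooth Banach spaces and Gromov-hyperbolic metric spaces. *Duke Mathematical Journal*, 134:165–197, 2006.

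[16] E. Rio. Moment inequalities for sums of dependent random variables under projective conditions. *Journal of Theoretical Probability*, 22:146–163, 2009.

[17] A. van der Vaart and J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

[18] T. Wang and R. J. Samworth. High dimensional change point estimation via sparse projection. *Journal of the Royal Statistical Society B*, 80:57–83, 2018.

[19] M. Yu and X. Chen. Finite sample change point inference and identification for high-dimensional mean vectors. *Journal of the Royal Statistical Society B*, 83:247–270, 2021.

## Appendix: proofs of the theorems

We use four known inequalities.

**(F1)** Martingale differences satisfy $|\sum d_j|_p^2\le(p-1)\sum|d_j|_p^2$ for $p\ge2$ (Rio 2009).

**(F2)** A nonnegative stationary sequence satisfies $\mathbb P(\sup_{k\ge0}\frac1{k+1}\sum_{j=0}^kR_j\ge x)\le\mathbb ER_0/x$. This is the maximal ergodic inequality.

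**(F3)** Under (H1), if $\psi$ is $L$-Lipschitz and $\psi(0)=0$, then
$$\mathbb E\sup_{g\in\mathcal B}\Big|\frac1h\sum_{t=1}^h\psi(g(\zeta_t))-\mathbb E\psi(g(\zeta_1))\Big|\le8LV.$$
This follows from symmetrization and contraction (Ledoux and Talagrand 1991, Lemma 6.3 and Theorem 4.12).

**(F4)** Consider a martingale started at $0$ with increments bounded by $a$. The probability that its absolute value reaches $x$ while the sum of its conditional variances is at most $v$ is at most $2\exp(-x^2/(2v+2ax))$ (Freedman 1975).

We call a finite sequence $d_1,d_2,\dots$ *reverse martingale differences* if it is a martingale difference sequence when read backwards. Suppose that $|d_j|_p\le a$. An initial sum of $d_1,\dots,d_L$ is a difference of two final sums. Hence (F1) and Doob's inequality give $\big|\max_{k\le L}|d_1+\dots+d_k|\big|_p\le4a\sqrt{pL}$. Applying Markov's inequality on each range $2^iK\le k<2^{i+1}K$ and summing, we get
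$$\mathbb P(\exists k\ge K:\ d_1+\dots+d_k\ge kx)\le\Big(\frac{Cpa^2}{Kx^2}\Big)^{p/2}. \tag{7}$$

Except in the proof of Theorem 3.3, we shift time so that $\tau=0$. Put
$$Z_k=\sum_{j=1}^m(\zeta_{k+j}-\zeta_{k-j}),\qquad Y_k=m\Delta+Z_k,\qquad d(k)=\operatorname{dist}(k,\{-1,0\}).$$
Then $D_k=(m-d(k))_+\Delta+Z_k$ and $\|Z_k\|\le2h\mathcal N\le4m\mathcal N$. Replacing $r_t$ by $-r_{-1-t}$ turns $D_k$ into $D_{-1-k}$ and preserves the assumptions. For upper bounds on $\{\operatorname{err}\ge K\}$, it therefore suffices to treat $\{\hat T\ge K\}$.

**Lemma A.1.** *If $d(k)\le m$, then*
$$0\le\|D_k\|-\|Y_k\|+d(k)\delta\le8d(k)\mathcal N. \tag{8}$$
*If $\mathcal N\le\delta/16$ and $\hat T=k\ge1$, then $\|Y_k\|-\|Y_0\|\ge k\delta/2$ and $k\le8h\mathcal N/\delta$.*

*Proof.* The left inequality in (8) is the triangle inequality. For the right one, write $D_k=(1-\frac{d(k)}m)Y_k+\frac{d(k)}mZ_k$ and use $\|Y_k\|-\|Z_k\|\ge m\delta-8m\mathcal N$.

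Let $\mathcal N\le\delta/16$. If $k>m$, then $\|D_k\|\le m\delta/4<\|D_0\|$, so $k$ is not a maximizer. For a maximizer $1\le k\le m$, (8) gives $\|Y_0\|=\|D_0\|\le\|Y_k\|-k\delta/2$. Finally, $k\delta/2\le\|Z_k-Z_0\|\le4h\mathcal N$. $\square$

The next lemma is the main step. A subgradient at $Y_j$ depends symmetrically on the observations of each window. Its bias on one observation is therefore its bias on an average of many, which is small. The use of a backward martingale is inspired by the decomposition of Lyons and Zheng (1988), applied to normed spaces by Naor, Peres, Schramm, and Sheffield (2006).

**Lemma A.2.** *Let (H1) hold, let $F$ be convex and $1$-Lipschitz for $\|\cdot\|$, and let $\ell=\lfloor h/2\rfloor$ and $M\in(0,\infty]$. There are three sequences of reverse martingale differences $(d^a_j)_{0\le j\le\ell}$, $a=1,2,3$, each with its own filtration, and a nonnegative stationary sequence $(R_j)$ such that, for $1\le k\le\ell$,*
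$$F(Y_k)-F(Y_0)\le8k\mathcal N+\sum_{j=0}^kR_j+\sum_{j=1}^k\big(d^1_j+d^2_j+d^3_j+d^3_{j-1}\big). \tag{9}$$
*If $M=\infty$, then $R_j=0$ and $|d_j^a|_p\le4\bar s_p$. If $M<\infty$, then $|d_j^a|\le2M$, the conditional variances $v_j^a$ satisfy $\mathbb E(v_j^a-2s^2)_+\le CMV$, and*
$$\mathbb ER_0\le C(\lambda_M+V),\qquad\text{where }\lambda_M=\sup_{g\in\mathcal B}\mathbb E(|g(\zeta_1)|-M)_+.$$

*Proof.* Extend the noise to an i.i.d. sequence indexed by $\mathbb Z$. Let $\phi(y)\in\mathcal B$ be a Borel choice of subgradient of $F$ at $y$. Put $Y_j^\pm=Y_j\pm\zeta_j$, so that $Y_j^+-Y_{j-1}^-=\zeta_{j-h}+\zeta_{j+m}$. Define the stationary sequences
$$\xi^1_j=\phi(Y_j^+)(\zeta_{j-h}),\qquad\xi^2_j=\phi(Y_j^+)(\zeta_{j+m}),\qquad\xi^3_j=-\phi(Y_j^-)(\zeta_j).$$
Convexity gives $F(Y_j^+)-F(Y^-_{j-1})\le\xi^1_j+\xi^2_j$. Since $Y_j$ is the midpoint of $Y_j^+$ and $Y_j^-$, it also gives
$$F(Y_j)-F(Y_j^+)\le F(Y_j^-)-F(Y_j)\le\xi^3_j.$$
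Passing from $Y_{j-1}$ to $Y_j$ through $Y_{j-1}^-$ and $Y_j^+$, we obtain
$$F(Y_j)-F(Y_{j-1})\le\xi^1_j+\xi^2_j+\xi^3_j+\xi^3_{j-1}. \tag{10}$$

For $0\le j\le\ell$, let $\mathcal H^1_j$ be generated by $(\zeta_t)_{t>j-h}$. For $a=2,3$, let $\mathcal H^a_j$ consist of the events invariant under permutations of $(\zeta_t)_{t\in J^a_j}$, where
$$J^2_j=\{\ell,\dots,j+m\}\subset I^2_j=\{j,\dots,j+m\},$$
$$J^3_j=\{\ell-m,\dots,j\}\subset I^3_j=\{j-m,\dots,j\}.$$
Here $|I^a_j|=h$ and $|J^a_j|\ge h/2$. Each family $\mathcal H_j^a$ decreases in $j$, and $\xi^a_j$ is $\mathcal H^a_{j-1}$-measurable for $j\geq1$. The linear form defining $\xi^a_j$ is $\mathcal H^a_j$-measurable. Indeed, $Y_j^+$ involves only indices larger than $j-h$ and is symmetric in the variables indexed by $I_j^2$, while $Y_j^-$ is symmetric in those indexed by $I_j^3$.

Given $\mathcal H^1_j$, the vector $\zeta_{j-h}$ has its original law. For $a=2,3$, given $\mathcal H_j^a$, the noise vector in $\xi_j^a$ has the empirical law of $(\zeta_t)_{t\in J_j^a}$. Consequently, for every even function $\psi\ge0$,
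$$\big|\mathbb E[\xi^a_j\mid\mathcal H^a_j]\big|\le2\mathcal N,\qquad\mathbb E[\psi(\xi^a_j)\mid\mathcal H^a_j]\le2\Lambda^a_j(\psi), \tag{11}$$
where
$$\Lambda^1_j(\psi)=\sup_{g\in\mathcal B}\mathbb E\psi(g(\zeta_1)),\qquad\Lambda_j^a(\psi)=\sup_{g\in\mathcal B}\frac1h\sum_{t\in I^a_j}\psi(g(\zeta_t))\quad(a=2,3).$$

Let $[x]_M$ be the projection of $x$ on $[-M,M]$, and let $\psi_M(x)=(|x|-M)_+$. Set
$$d^a_j=[\xi^a_j]_M-\mathbb E\big[[\xi^a_j]_M\mid\mathcal H^a_j\big],\qquad R^a_j=\psi_M(\xi^a_j)+2\Lambda^a_j(\psi_M).$$
By (11), $\xi_j^a\le d^a_j+2\mathcal N+R^a_j$. Summing (10) gives (9) with $R_j=R^1_j+R^2_j+2R^3_j$. This sequence is defined for all $j\in\mathbb Z$ and is stationary.

For $M=\infty$, the moment bound follows from (11) with $\psi(x)=|x|^p$. For $M<\infty$, apply (11) and (F3) to the $2M$-Lipschitz function $\min(x^2,M^2)$ and to the $1$-Lipschitz function $\psi_M$. $\square$

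**Proof of Theorem 3.1.** Suppose that $\hat T=k\ge K$ and $\mathcal N\le\delta/32$. By Lemma A.1, $k\le\ell$ and $\|Y_k\|-\|Y_0\|\ge k\delta/2$. Apply (9) to $F=\|\cdot\|$. Since $8k\mathcal N\le k\delta/4$, either $\sum_{j=0}^kR_j$ or one of the four martingale sums is at least $k\delta/20$.

With $M=\infty$, (7) gives (4). With $M=K\delta$, we have $\lambda_M\le s^2/(K\delta)$ and $\mathbb E(d^a_j)^2\le2s^2+CK\delta V$. Then (F2) and (7) with $p=2$ give (5). $\square$

**Proof of Theorem 3.2.** Rescale so that $s=1$, and let $\kappa=\delta^{-2}\to\infty$. Then $V=o(\kappa^{-1/2})$ and $\mathcal N=o_{\mathbb P}(\kappa^{-1/2})$. By (5), $\hat T/\kappa$ is tight. Condition (ii) is Lindeberg's condition, uniformly over $g\in\mathcal B$, for sums of $g(\zeta_t)$ with at least a constant times $\kappa$ terms.

We have $h/\kappa\to\infty$. Otherwise $h\le L=\lceil A\kappa\rceil$ along a subsequence, for some fixed $A$. Taking $g\in\mathcal B$ with $s(g)=1$, Jensen's inequality and the central limit theorem would give $V\ge\mathbb E|L^{-1}\sum_{t=1}^Lg(\zeta_t)|\ge c/\sqrt L$, a contradiction.

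Choose integers $H$ such that $H/\kappa\to\infty$, $H=o(h)$, and $HV=o(\sqrt\kappa)$. For $|k|\le H$, write
$$Y_k=G+U_k,\qquad G=m\Delta+\sum_{t=H+1}^{m-H}(\zeta_t-\zeta_{-t}). \tag{12}$$
The process $(U_k)$ is independent of $G$. Each $U_k$ contains $2H$ of the $m$ terms of $Z_k$ of each sign.

*Step 1: linearization.* Let $F$ be any sequence of convex $1$-Lipschitz functions, with subgradients $\phi$, and put
$$\Psi^F_k=F(Y_k)-F(G)-\phi(G)(U_k)\ge0.$$
By independence, convexity, and exchangeability within each window,
$$\mathbb E\Psi^F_k=\mathbb E[F(Y_k)-F(G)]\le\mathbb E\,\phi(Y_k)(U_k)=\frac{2H}m\,\mathbb E\,\phi(Y_k)(Z_k)\le8HV=o(\sqrt\kappa). \tag{13}$$
We claim that, for every fixed $A$,
$$\max_{|k|\le A\kappa}\Psi^F_k=o_{\mathbb P}(\sqrt\kappa). \tag{14}$$

Fix $\epsilon,\theta\in(0,1)$, let $L=\lceil\theta\kappa\rceil$, and apply Lemma A.2 with $M=\theta\sqrt\kappa$. By (ii), $\lambda_M=o(\kappa^{-1/2})$, so $8L\mathcal N+\sum_{j=0}^LR_j=o_{\mathbb P}(\sqrt\kappa)$. Since $MV\to0$, we have $\sum_{j=0}^Lv^a_j\le3\theta\kappa$ with probability tending to one. These estimates are uniform in $F$, and (F4) gives
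$$\limsup\ \sup_F\ \mathbb P\Big(\max_{0\le k\le L}F(Y_k)-F(Y_0)>\epsilon\sqrt\kappa\Big)\le Ce^{-c\epsilon^2/\theta}. \tag{15}$$
By stationarity, (15) holds from any starting point $k_0$. It holds in particular for linear $F$. Conditioning on $G$, it therefore also bounds $-\phi(G)(U_k-U_{k_0})$.

Cover $[-A\kappa,A\kappa]$ by at most $2A/\theta+2$ blocks of length $L$. Use (13) at their starting points and (15) inside them. The upper limit of $\mathbb P(\max_k\Psi^F_k>3\epsilon\sqrt\kappa)$ is at most $C(A/\theta+1)e^{-c\epsilon^2/\theta}$. Letting $\theta\to0$ proves (14).

*Step 2: the local process.* Take $F=\|\cdot\|$ and $f=\phi(G)$, so that $f$ norms $G$. By (8) and (14), uniformly for bounded $u$,
$$X(u):=\delta\big(\|D_{\lfloor u\kappa\rfloor}\|-\|D_0\|\big)=\kappa^{-1/2}f(Z_{\lfloor u\kappa\rfloor}-Z_0)-|u|+o_{\mathbb P}(1).$$
We have $Z_j-Z_{j-1}=\zeta_{j+m}+\zeta_{j-h}-\zeta_j-\zeta_{j-1}$. Up to boundary terms, which are negligible by (ii), the linear term is thus a combination of three independent two-sided random walks with coefficients $1,1,-2$. Their noise vectors are independent of $f$.

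Pass to any subsequence along which $s(f)$ converges in law, say to $S$. The invariance principle under Lindeberg's condition, applied given $G$, yields
$$\big(s(f),X\big)\Longrightarrow\big(S,\ \sqrt6\,SW-|\cdot|\big) \tag{16}$$
uniformly on compact sets, with $W$ independent of $S$.

*Step 3: the selected direction.* We show that $\hat s-s(f)\to0$ in probability. Fix $\epsilon>0$ with $1/\epsilon$ an integer. For $1\le i\le1/\epsilon$, let
$$\mathcal B_i=\{g\in\mathcal B:(i-1)\epsilon\le s(g)\le i\epsilon\},\qquad F_i(y)=\max_{g\in\mathcal B_i}g(y).$$
Each $F_i$ is convex and $1$-Lipschitz, and a maximizing form is a subgradient. Let $g_i\in\mathcal B_i$ be a measurable maximizer at $G$, and put $\gamma_i=\|G\|-F_i(G)\geq 0$. Then
$$\Psi_0^{\|\cdot\|}\ge(g_i-f)(U_0)-\gamma_i.$$
Fix $B>0$, and consider the event $\{s(g_i-f)\ge\epsilon,\ \gamma_i\le B\sqrt H\}$, which depends only on $G$. On this event, by the central limit theorem, the right side exceeds $\sqrt H$ with conditional probability bounded away from zero. In view of (13),
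$$\mathbb P\big(s(g_i-f)\ge\epsilon,\ \gamma_i\le B\sqrt H\big)\to0. \tag{17}$$

Now suppose that $\hat g\in\mathcal B_i$ and $\hat T=k$ with $|k|\le A\kappa$. Then $F_i(D_k)=\|D_k\|$, and hence
$$F_i(Y_k)\ge\|Y_k\|-2|k|\delta\ge\|G\|+f(U_k)-2A\sqrt\kappa.$$
It follows that
$$\gamma_i\le\max_{|k|\le A\kappa}\big(|(g_i-f)(U_k)|+\Psi_k^{F_i}\big)+2A\sqrt\kappa.$$
The right side is $O_{\mathbb P}(\sqrt H)$, by (14) and Kolmogorov's inequality given $G$. Together with (17) and the tightness of $\hat T/\kappa$, this gives $\mathbb P(\hat g\in\mathcal B_i,\ s(g_i-f)\ge\epsilon)\to0$ for each $i$. Since $s(\cdot)$ is a seminorm, $|\hat s-s(f)|\le2\epsilon$ with probability tending to one.

*Step 4: the maximizer.* We may replace $s(f)$ by $\hat s$ in (16), and (iii) gives $S>0$ almost surely. The limit process has a unique maximizer. By Brownian scaling, this maximizer divided by $S^2$ has the law in (6). Since $\hat T/\kappa$ is tight, the argmax theorem (van der Vaart and Wellner 1996, Theorem 3.2.2), applied jointly with $\hat s$, gives (6) along the subsequence. The limit does not depend on the subsequence, which completes the proof. $\square$

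**Proof of Theorem 3.3.** Let $t_0=\tau-1$. By time reversal, it suffices to treat $\tilde T\ge t_0+K$. Write $\bar\zeta_j$ for the mean of $\zeta_1,\dots,\zeta_j$. For $j\ge t_0$,
$$\Gamma_j:=\sum_{t\le j}(r_t-\bar r)=-a_j\Delta+j(\bar\zeta_j-\bar\zeta_N),\qquad a_j=\frac{t_0(N-j)}N.$$
Let $g_j$ be a Borel function of $\Gamma_j$ that norms it, and let $d_j=g_j(\zeta_j-\bar\zeta_j)$. The form $g_j$ is symmetric in $\zeta_1,\dots,\zeta_j$. The $d_j$ are therefore reverse martingale differences for the $\sigma$-fields of events with this symmetry. By exchangeability, $\mathbb E|g_j(\zeta_j)|^p\le\bar s_p^{\,p}/\vartheta$, so $|d_j|_p\le2\vartheta^{-1/p}\bar s_p$.

Suppose that $\mathcal N\le\vartheta^2\delta/16$. Since $a_{t_0}\ge\vartheta^2N$, the noise term in $\Gamma_j$ has norm at most $2N\mathcal N\le a_{t_0}\delta/8$. Thus $a_j\ge\frac34a_{t_0}$ for $t_0<j\le\tilde T$, which implies $g_j(\Delta)\le-\delta/2$. For these $j$,
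$$\|\Gamma_j\|-\|\Gamma_{j-1}\|\le g_j\Big(\frac{t_0}N\Delta+\zeta_j-\bar\zeta_N\Big)\le-\frac{\vartheta\delta}2+d_j+\frac{2\mathcal N}\vartheta\le d_j-\frac{\vartheta\delta}4.$$
Summing gives $\sum_{j=t_0+1}^{t_0+k}d_j\ge k\vartheta\delta/4$ for $k=\tilde T-t_0\ge K$. We conclude with (7). $\square$

From now on, $\|\cdot\|=\|\cdot\|_\infty$. To replace exchangeability we need an auxiliary comparison of expected maxima. Its proof adapts the smooth maximum interpolation of Chatterjee (2005) and of Chernozhukov, Chetverikov, and Kato (2013). A related comparison with a Gaussian vector is Lemma C.2 of Chernozhukov, Chetverikov, Kato, and Koike (2026).

**Lemma A.3.** *Let $X=\sum x_t$ and $X'=\sum x_t'$ be finite sums of independent centered vectors in $\mathbb R^n$, with $\operatorname{Cov}X'\succeq2\operatorname{Cov}X$. Let $p\ge2$ and $\sum\mathbb E\|x_t\|^p+\sum\mathbb E\|x'_t\|^p\le A^p$, where $A>0$. For every $w\in\mathbb R^n$,*
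$$\mathbb E\|w+X\|\le\mathbb E\|w+X'\|+CA(\ln2n)^{1-1/p}.$$

*Proof.* We may take the two families independent. Fix $M>0$. Replace each summand $x$ by $\bar x$, the centered version of $x1(\|x\|\le M)$, and call the new sums $\bar X,\bar X'$. Then $\|\bar x\|\le2M$, and the two expectations change in total by at most $2A^p/M^{p-1}$. With $z=x1(\|x\|>M)$,
$$0\preceq\operatorname{Cov}x-\operatorname{Cov}\bar x=\mathbb E[zz^\top]+\mathbb Ez\,\mathbb Ez^\top\preceq2\,\mathbb E[zz^\top]. \tag{18}$$

Let $\beta=(\ln2)/(16M)$ and $F(y)=\beta^{-1}\ln\sum_ge^{\beta g(y)}$, where $g$ runs over the $2n$ signed coordinates. Then $0\le F-\|\cdot\|\le\beta^{-1}\ln2n$. With probability weights $\omega_g(y)$ proportional to $e^{\beta g(y)}$,
$$x^\top\nabla^2F(y)x=\beta\min_{a\in\mathbb R}\sum_g\omega_g(y)(g(x)-a)^2\le\beta\|x\|^2. \tag{19}$$
Moving $y$ by at most $2M$ changes each weight by a factor of at most $e^{4\beta M}=2^{1/4}$. By (19), the same is true of $\nabla^2F(y)$ in the semidefinite order.

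For $0<\theta<1$, put $W_\theta=w+\sqrt{1-\theta}\,\bar X+\sqrt\theta\,\bar X'$ and $P=\mathbb E\nabla^2F(W_\theta)$. Let $\bar x$ be a summand, let $a$ be its coefficient in $W_\theta$, and let $W^\circ=W_\theta-a\bar x$. Since $\bar x$ is centered and independent of $W^\circ$,
$$\frac1a\mathbb E[\nabla F(W_\theta)^\top\bar x]=\int_0^1\mathbb E[\bar x^\top\nabla^2F(W^\circ+ua\bar x)\bar x]\,du.$$
Compare the Hessian with $\nabla^2F(W^\circ)$, use independence, and then compare with $\nabla^2F(W_\theta)$. This shows that the integral is within a factor $\sqrt2$ of $\operatorname{tr}(P\operatorname{Cov}\bar x)$. Hence
$$\frac d{d\theta}\mathbb EF(W_\theta)\ge2^{-3/2}\operatorname{tr}\big[P(\operatorname{Cov}\bar X'-2\operatorname{Cov}\bar X)\big]\ge-2^{-3/2}\operatorname{tr}\big[P(\operatorname{Cov}X'-\operatorname{Cov}\bar X')\big].$$
By (18) and (19), the right side is at least $-\beta A^p/M^{p-2}$. Integrating and collecting the errors,
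$$\mathbb E\|w+X\|-\mathbb E\|w+X'\|\le CM\ln2n+CA^p/M^{p-1}.$$
Take $M=A(\ln2n)^{-1/p}$. $\square$

**Proof of Theorem 4.1.** Suppose that $\hat T\ge K$ and $\mathcal N\le c_1\delta$. By Lemma A.1, there is $L\in\{2K,4K,8K,\dots\}$ with $L\le h/1000$ and
$$\max_{0\le k\le L}\|Y_k\|-\|Y_0\|\ge L\delta/4. \tag{20}$$
We fix such a value of $L$ and bound the probability of (20) on $\{\mathcal N\le c_1\delta\}$.

Write $Y_k=G+U_k$ as in (12), with $L$ in place of $H$. In $\{L+1,\dots,m-L\}$, choose $I\ge h/(100L)$ consecutive blocks of length $64L$. Let $S_i$ be the sum of $\zeta_t-\zeta_{-t}$ over the $i$-th block, and let $G_i=G-S_i$. If $g$ norms $Y_k$, then $\|Y_k\|\le\|G_i+U_k\|+g(S_i)$. Average over $i$ and use $\|\sum_iS_i\|\le2h\mathcal N$ to get
$$\max_k\|Y_k\|-\|G\|\le200L\mathcal N+\frac1I\sum_{i=1}^I\Big(\max_k\|G_i+U_k\|-\|G_i+S_i\|\Big). \tag{21}$$

To bound the $i$-th term, condition on $G_i=w$, which is independent of $S_i$ and $(U_k)$. We have
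$$U_k=\sum_{t=k+1}^L\zeta_t+\sum_{t=m-L+1}^{m+k}\zeta_t-\sum_{t=-L}^{k-1}\zeta_t-\sum_{t=k-m}^{L-m-1}\zeta_t=:\sum_{a=1}^4U^a_k,$$
so that $\|w+U_k\|\le\frac14\sum_a\|w+4U^a_k\|$. Read forwards or backwards, each $(U_k^a)$ is a sequence of partial sums of a sum $U^a$ with at most $2L$ terms. Since
$$\operatorname{Cov}S_i=64L(\mathcal Q_1+\mathcal Q_2)\succeq2\operatorname{Cov}(4U^a),$$
Lemma A.3 gives
$$\mathbb E\|w+4U^a\|-\mathbb E\|w+S_i\|\le C\sigma L^{1/p}(\ln2n)^{1-1/p}=CL\delta\,(K_0/L)^{1-1/p}\le L\delta/16.$$
The last step holds if the absolute constant in $K\ge CK_0$ is large enough, because $1-1/p\ge1/2$.

For independent vectors $x_t$, the Doob martingale of $\|w+\sum x_t\|$ has differences bounded by $\|x_t\|+\mathbb E\|x_t\|$. By (F1), both $\|w+S_i\|$ and $\|w+4U^a\|$ are within $C\sigma\sqrt{pL}$ of their means in $L^p$. Doob's inequality for nonnegative submartingales gives the same bound for
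$$\max_k\big(\|w+4U_k^a\|-\mathbb E\|w+4U^a\|\big)_+.$$
All these bounds are uniform in $w$. Finally, if $f$ is a Borel function of $G$ that norms it, then $\|G\|-\|Y_0\|\le-f(U_0)$. By independence and (F1), $|f(U_0)|_p\le C\sigma\sqrt{pL}$.

Inserting these estimates in (21) and using Minkowski's inequality, we obtain
$$\max_{0\le k\le L}\|Y_k\|-\|Y_0\|\le200L\mathcal N+\frac{L\delta}{16}+R,\qquad|R|_p\le C\sigma\sqrt{pL}.$$
On $\{\mathcal N\le c_1\delta\}$, (20) therefore forces $R\ge L\delta/8$. This has probability at most $(Cp\sigma^2/(L\delta^2))^{p/2}$. Summing over the dyadic values of $L$ proves the theorem. $\square$

**Proof of Theorem 4.2.** Set
$$q=\Big(\frac{16\delta}\sigma\Big)^{\frac p{p-1}},\quad M=\frac{8\delta}q,\quad K_1=\frac{\ln n}q,\quad\alpha=\frac{K_1}{8h},\quad\nu=\frac{\ln n}{8\ln(1/\alpha)}.$$
Then $q\le1$ and $K_0/512\le K_1\le K_0$. Since $h\ge CK_0$, we have $\alpha\le1/16$ and $\nu\le\ln n$. It suffices to prove that $\mathcal N\le c_1\delta$ and $\operatorname{err}\ge\nu/(16q)$ with probability at least $1-C/\nu$. We may assume that $\nu\ge8$.

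*The model.* Let $\eta_t$ and $b_t(i)$ be independent Bernoulli variables with parameters $q$ and $\alpha$ respectively. Put $x_t=\eta_tb_t$ and $\delta'=\delta+2Mq\alpha\le2\delta$. With $\mathbf 1$ the vector of ones, define
$$r_t=Mx_t\quad(t<0),\qquad r_t=\delta'\mathbf 1-Mx_t\quad(t\ge0).$$
The jump is $\delta\mathbf 1$, and the noise is $\pm M(x_t-q\alpha\mathbf 1)$. The $L^p$ norm of $\|\zeta_t\|$ is at most $2Mq^{1/p}=\sigma$, so (H2) holds.

*The noise level.* Each $\sum_tx_t(i)$ is binomial with mean $4hq\alpha=\frac12\ln n$. By Chernoff's bound, with probability at least $1-1/n$,
$$\max_i\sum_tx_t(i)\le3\ln n. \tag{22}$$
On this event, $\mathcal N\le4M(\ln n)/h=32\delta K_1/h\le c_1\delta$.

*A large value away from the breakpoint.* Let $L=\lfloor\nu/q\rfloor\le m$. Then
$$D_L=(m-L)\delta'\mathbf 1+M\sum_{t=0}^{L-1}x_t-M\sum_{t\in O}x_t,$$
where $O$ consists of the other $2m-L$ indices in the two windows. Put $a=\sum_{t=0}^{L-1}\eta_t$ and $a'=\sum_{t\in O}\eta_t$. By Chebyshev's inequality, with probability at least $1-C/\nu$ we have $\frac34\nu\le a\le2\nu$ and $a'\le3hq$.

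Given such $(\eta_t)$, the components are independent. A given component has $b_t(i)=1$ at the $a$ times counted by the first sum, and $b_t(i)=0$ at the $a'$ times counted by the second, with probability
$$\alpha^a(1-\alpha)^{a'}\ge\alpha^{2\nu}e^{-4hq\alpha}=n^{-3/4}.$$
Some component does so with probability at least $1-\exp(-n^{1/4})$. Since $L\delta'\le M\nu/4$, we then have
$$\|D_L\|\ge m\delta'+M\nu/2. \tag{23}$$

*Smaller values near the breakpoint.* Let $L'=\lfloor\nu/(16q)\rfloor$. With probability at least $1-C/\nu$, we have $\sum_{t=-L'}^{L'-1}\eta_t\le\nu/4$. If $d(k)\le L'$, only vectors $x_t$ with $-L'\le t<L'$ enter $D_k$ with a positive sign. Hence every component of $D_k$ is at most $m\delta'+M\nu/4$. By (22), every component is also at least $-3M\ln n=-24\delta K_1\ge-m\delta'$.

Comparing with (23), no $k$ with $d(k)\le L'$ is a maximizer. Thus $\operatorname{err}\ge L'+1\ge\nu/(16q)$. The exceptional probabilities sum to at most $C/\nu$. $\square$
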